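\documentclass[10pt]{article}
\usepackage{amssymb, amsmath, amsthm, geometry, enumerate}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\dom}{\operatorname{dom}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\varepsilon}

\title{Pigou-Dalton transfers of growing reach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $Y\subset\R$ be finite, and allow Pigou-Dalton transfers between generation $n$ and later generations up to $g(n)=n+r(n)$, where $r:\N\to\N$ is non-decreasing.
We ask when an anonymous social welfare function on $Y^\N$ can strictly approve every such redistribution that involves a set of generations of positive lower density.
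If $Y$ admits a transfer, the extended Gini index does so exactly when $r(n)/n\to0$.
Some anonymous social welfare function does so exactly when $\liminf_n g^k(n)/n<\infty$, where $g^k$ is the $k$-th iterate of $g$ and $k$ depends only on $Y$.
For $Y=\{1,\dots,M\}$, $M\geq2$, we find $k=\lfloor (M-2)/4\rfloor$, or $k=\lfloor (M-2)/2\rfloor$ if monotonicity is also required.
When the condition fails, not even a Borel social welfare order satisfies the axioms.

\medskip
\noindent\emph{Keywords:} \texttt{Anonymity,} \texttt{Asymptotic Pigou-Dalton principle,} \texttt{Extended Gini index,} \texttt{Social welfare function.}

\noindent\emph{Journal of Economic Literature} Classification Numbers: \texttt{C65,} \texttt{D63,} \texttt{D71.}
\end{abstract}

\section{Introduction}\label{s1}

The extended Gini index of \citet{DLa} measures inequality in an infinite utility stream.
When the set $Y$ of utility levels is finite, it falls whenever a positive fraction of all generations take part in progressive transfers, provided each transfer stays within a block of fixed length.
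This paper asks how far apart donors and recipients may be before the index stops responding correctly, and how far apart they may be before every anonymous index does.

Two axioms are involved.
Anonymity, formalized by \citet{diamond}, makes society indifferent to an exchange of the utilities of two generations.
The transfer principle of \citet{pigou} and \citet{dalton} makes it prefer a transfer from a richer to a poorer generation that preserves their ranks.
\citet{DLb} allow infinitely many simultaneous transfers, described by a pairing of the generations.
The asymptotic Pigou-Dalton principle (APD) of \citet{DLa} applies when the paired generations have positive density.

These two papers, which are the closest to ours, treat the two extreme cases.
With fixed-step pairings, the extended Gini index satisfies APD and anonymity on every finite domain \citep[Proposition 1]{DLa}.
With unrestricted pairings, an ordinal form of the infinite transfer principle is representable, without anonymity, exactly on the domains with at most seven levels \citep[Theorem 3]{DLb}, and \citet{DLa} note that the impossibility argument on eight levels also applies to APD.
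Other related work varies the domain or the density requirement, but not the distance between paired generations.
\citet{petri} and \citet{DLR} show that anonymity and certain density versions of the Pareto axiom are representable exactly on finite domains.
\citet{DL26} study representation and construction for axioms involving a single transfer.

We let generation $n$ be paired with generations up to $g(n)=n+r(n)$, for an arbitrary non-decreasing \emph{reach} $r$, and require a strict preference whenever the paired generations have positive lower density.
Both questions are answered for every finite $Y$ and every $r$.
If $Y$ admits a transfer, the extended Gini index satisfies the principle if and only if the reach is sublinear (Proposition \ref{P1}).
Other indices go further.
An anonymous social welfare function satisfying the principle exists if and only if
\[
\liminf_{n\to\infty}\frac{g^{\kappa(Y)}(n)}{n}<\infty,
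\]
where the number of iterations $\kappa(Y)$ is defined by a finite system of linear inequalities.
Otherwise no Borel social welfare order satisfies the two axioms (Proposition \ref{P3}).
For $M\geq2$ equally spaced levels, $\kappa(Y)=\lfloor(M-2)/4\rfloor$, and adding monotonicity changes this to $\lfloor(M-2)/2\rfloor$ (Proposition \ref{P2}).
Linear reach is therefore admissible on every finite domain, whereas $r(n)/n\to\infty$ is admissible on $\{1,\dots,M\}$ only if $M\leq5$.
There is also a reach that is admissible on $\{1,\dots,9\}$ but not on $\{1,\dots,10\}$.

Iterates appear because a transfer can be undone by further progressive transfers, made with later generations at more extreme utility levels.
These can be undone in turn, and the richness of $Y$ decides how often this can be repeated.
If the chain reaches far enough, its only lasting effect falls on a set of density zero.

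Section \ref{s2} fixes the notation and Section \ref{s3} introduces the principle.
The results are stated and proved in Section \ref{s4}, and Section \ref{s5} concludes.

\section{Preliminaries}\label{s2}

\subsection{Notations and definitions}
The elements of $\N=\{1,2,\dots\}$ are called generations or dates.
Throughout, $Y\subset\R$ is finite with $|Y|\geq2$, and $X=Y^\N$ carries the product topology.
We write $x\leq y$ for the coordinatewise order.
The lower density of $S\subseteq\N$ is
\[
\underline\delta(S)=\liminf_{N\to\infty}\frac{|S\cap[1,N]|}{N}.
\]
If the limit exists, it is the density $\delta(S)$.

A \emph{transfer} is an element of
\[
T=\{(a,b,c,d)\in Y^4:\ a<b<c<d,\ b-a=d-c\}.
\]
Its recipient moves from $a$ to $b$ and its donor from $d$ to $c$.
A \emph{pairing function} on a set $V$ is an involution $\alpha$, without fixed points, of a subset $\dom(\alpha)$ of $V$.
For $x,y\in Y^V$ we write $x\to_\alpha y$ if $x$ and $y$ agree outside $\dom(\alpha)$ and the members $m,n$ of each pair can be labelled so that $(x_m,y_m,y_n,x_n)\in T$.

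\subsection{Social welfare orders}
A \emph{social welfare order} (SWO) is a complete and transitive relation $\precsim$ on $X$, with strict part $\prec$ and indifference $\sim$.
It is \emph{Borel} if it is a Borel subset of $X\times X$.
A \emph{social welfare function} (SWF) is any map $W:X\to\R$.
It satisfies an axiom if the SWO defined by $W(x)\leq W(y)$ does.

\subsection{Equity and efficiency axioms}
\begin{definition}[Anonymity, AN]
If $y$ results from $x$ by exchanging two coordinates, then $x\sim y$.
\end{definition}
\begin{definition}[Monotonicity, MON]
If $x\leq y$, then $x\precsim y$.
\end{definition}
\begin{definition}[Asymptotic Pigou-Dalton, APD]
If $x\to_\alpha y$ and $\delta(\dom(\alpha))$ exists and is positive, then $x\prec y$.
\end{definition}

\section{Pigou-Dalton transfer principles with growing reach}\label{s3}

Suppose that, for every $n$, generation $8n+1$ makes a transfer to generation $4n$.
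The recipients have density $1/4$ and the donors have density $1/8$.
No pairing within blocks of fixed length produces this redistribution, since every block would contain as many donors as recipients.
Yet the waiting time for a partner is only proportional to the date.
The next definition covers such cases.

\begin{definition}
A \emph{reach} is a non-decreasing function $r:\N\to\N$.
We put $g(n)=n+r(n)$ and denote the $k$-th iterate of $g$ by $g^k$, with $g^0(n)=n$.
A pairing function $\alpha$ on $\N$ belongs to $\Pi^r$ if $\alpha(n)\leq g(n)$ for all $n\in\dom(\alpha)$.
\end{definition}

\begin{definition}[Asymptotic Pigou-Dalton with reach $r$, $r$-APD]
If $x\to_\alpha y$ with $\alpha\in\Pi^r$ and $\underline\delta(\dom(\alpha))>0$, then $x\prec y$.
\end{definition}

For the constant reach $r\equiv h$, the class $\Pi^r$ contains all pairings with fixed step $h$.
We shall use two elementary facts.
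Any two dates in a \emph{window} $[t,g(t)]$ may be paired, because $g$ is increasing.
Also, $g^k$ is strictly increasing and integer-valued, so
\begin{equation}\label{shift}
g^k(n-m)\leq g^k(n)-m\qquad(0\leq m<n).
\end{equation}

\begin{remark}\label{R1}
We use lower density, as in the efficiency axiom of \citet{petri} and in the proof of Proposition 1 of \citet{DLa}.
The definition of APD asks in addition that the density exist.
We write $r$-APD$^\circ$ for the weakening of $r$-APD with this extra hypothesis.
Our possibility results clearly hold for $r$-APD$^\circ$.
Corollary \ref{C2} lists the cases in which we also prove the general impossibility result for it.
\end{remark}

\section{Representation of equitable social welfare orders with growing reach}\label{s4}

\subsection{The extended Gini index}
Put
\[
G_N(x)=\frac1{N^2}\sum_{m=1}^N\sum_{n=1}^N|x_m-x_n|,\qquad W_G(x)=-\liminf_{N\to\infty}G_N(x).
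\]
\citet{DLa} let $N$ run through the multiples of the step.
This gives the same function, since $G_{N+1}-G_N=O(1/N)$.
The function $W_G$ satisfies AN.

\begin{proposition}\label{P1}
Let $Y$ be finite with $T\neq\emptyset$, and let $r$ be a reach.
Then $W_G$ satisfies $r$-APD if and only if $r(n)/n\to0$.
If $r(n)/n\not\to0$, there are streams $x\to_\alpha y$ with $\alpha\in\Pi^r$, $\delta(\dom(\alpha))>0$ and $W_G(y)<W_G(x)$.
\end{proposition}

\begin{proof}
Assume $r(n)/n\to0$, and let $x\to_\alpha y$ with $\alpha\in\Pi^r$ and $\eta=\underline\delta(\dom(\alpha))>0$.
If a pair has exactly one member in $[1,N]$, that member exceeds $N-r(N)$.
There are thus at most $r(N)$ such pairs, and their transfers change $G_N$ by $o(1)$.
The number $\nu_N$ of pairs inside $[1,N]$ satisfies $\liminf_N\nu_N/N\geq\eta/2$.

Carry out the transfers inside $[1,N]$ one at a time, and consider a transfer $(a,b,c,d)$ of size $\e=b-a$.
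The distance between its two parties falls by $2\e$.
For any other generation, at level $z$, the sum of its distances to the two parties falls by
\[
|z-a|+|z-d|-|z-b|-|z-c|.
\]
This is non-negative by convexity, and it equals $2\e$ if $z\in\{b,c\}$.
When the same quadruple is used for the $l$-th time, at least $2(l-1)$ generations are already at $b$ or $c$, so $N^2G_N$ falls by at least $4\e(2l-1)$.
Some quadruple is used at least $\nu_N/|T|$ times.
If $\e_0$ is the smallest size of a transfer, summing over $l$ gives
\[
G_N(x)-G_N(y)\geq\frac{4\e_0\nu_N^2}{|T|^2N^2}-o(1).
\]
Hence $W_G(y)-W_G(x)\geq\e_0\eta^2/|T|^2>0$.

Now assume $r(n)/n\not\to0$, and fix $K\in\N$ with $r(n)\geq n/K$ for infinitely many $n$.
Fix $(a,b,c,d)\in T$ and an integer $L$ with
\[
2(L-1)(b-a)>(2K+1)(d-a).
\]
Taking $J=\lceil n/(2KL)\rceil$ for large such $n$, we obtain infinitely many $J$ with $r(2KLJ)\geq LJ$.
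Select infinitely many of them for which the intervals $(2KJ,2KJ+2J]$ are disjoint.
For each selected $J$ and each $j\in(2KJ,2KJ+J]$, pair the recipient $Lj$ with the donor $L(j+J)$.
Whenever $2j-1$ and $2j$ lie outside all these intervals and $r(L(2j-1))\geq L$, pair the recipient $L(2j-1)$ with the donor $2Lj$.
This defines $\alpha\in\Pi^r$.
As $r$ is unbounded, $\dom(\alpha)$ consists of all but finitely many multiples of $L$.

Let $x$ equal $d$ at the donors and $a$ elsewhere, and let $y$ result from applying $(a,b,c,d)$ to every pair.
Let $p_N$ and $q_N$ be the proportions of donors and of recipients in $[1,N]$, and put $p=\liminf_N p_N$.
We have $p_N+q_N\to1/L$.
For selected $J$ and $N=(2K+1)LJ$, we have $q_N-p_N=J/N$.
Therefore
\[
\frac1L-2p\geq\frac1{(2K+1)L}.
\]
From $G_N(x)\leq2p_N(d-a)$ we get $-W_G(x)\leq2p(d-a)$.
Counting only the distances to generations that remain at $a$,
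\[
G_N(y)\geq2(1-p_N-q_N)\big[(p_N+q_N)(b-a)+p_N(c-b)\big].
\]
Since $c-b=(d-a)-2(b-a)$, it follows that
\[
-W_G(y)\geq2\Big(1-\frac1L\Big)\Big[p(d-a)+\Big(\frac1L-2p\Big)(b-a)\Big].
\]
Using $2p\leq1/L$, we conclude that
\[
W_G(x)-W_G(y)\geq\frac1{L^2}\Big[\frac{2(L-1)(b-a)}{2K+1}-(d-a)\Big]>0.\qedhere
\]
\end{proof}

\subsection{The depth of a utility domain}
The Gini index fails because a horizon $N$ can separate many donors from their recipients.
We shall therefore also count the generations in $(N,g(N)]$, in $(g(N),g^2(N)]$, and so on, with a different evaluation function on each of these intervals.
The following definition records how many intervals are needed.

\begin{definition}
A \emph{schedule of depth} $k\geq0$ is a sequence of functions $u_0,u_1,\ldots:Y\to\R$ such that $u_i$ is constant for $i>k$ and
\begin{equation}\label{sched}
[u_i(b)-u_i(a)]+[u_j(c)-u_j(d)]\geq0\qquad\text{for }(a,b,c,d)\in T,\ |i-j|\leq1,
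\end{equation}
with strict inequality whenever $i=0$ or $j=0$.
It is \emph{monotone} if every $u_i$ is non-decreasing.
We denote by $\kappa(Y)$ the least depth of a schedule, and by $\kappa^+(Y)$ the least depth of a monotone schedule.
\end{definition}

Adding a constant to $u_i$ does not affect \eqref{sched}, so we may assume $u_i=0$ for $i>k$.

\begin{proposition}\label{P2}
If $|Y|=M\geq2$, then
\[
\kappa(Y)\leq\Big\lfloor\frac{M-2}4\Big\rfloor\qquad\text{and}\qquad\kappa^+(Y)\leq\Big\lfloor\frac{M-2}2\Big\rfloor.
\]
Both bounds are attained by $Y=\{1,\dots,M\}$.
\end{proposition}

\begin{proof}
For the upper bounds we use only the order of the four levels in a transfer, so we name the levels by their ranks $1,\dots,M$.
Given $k$, put
\begin{equation}\label{v}
v_i(t)=-2^{-\min\{t,\,2(k-i)+3\}}.
\end{equation}
Each $v_i$ is non-decreasing, and it is constant if $i>k$.
Let $a<b<c<d$ and $|i-j|\leq1$.
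If $a\leq2(k-i)+2$, then
\[
v_i(b)-v_i(a)\geq2^{-a-1}>2^{-c}\geq v_j(d)-v_j(c).
\]
If $a\geq2(k-i)+3$, then $c\geq2(k-j)+3$ and both differences vanish.
So $(v_i)$ satisfies the inequality in \eqref{sched}, strictly unless $a\geq2(k-i)+3$.
When $i=0$ or $j=0$, this exception forces $a\geq2k+1$ and $M\geq2k+4$.
Hence $(v_i)$ is a monotone schedule of depth $k$ if $M\leq2k+3$, which is the bound on $\kappa^+$.

By symmetry, the functions $t\mapsto v_i(M+1-t)$ satisfy the same inequality, strictly unless $M+1-d\geq2(k-j)+3$.
Put $u_i(t)=v_i(t)+v_i(M+1-t)$.
If $(u_i)$ gives equality in \eqref{sched} with $i+j\leq1$, then both exceptions occur.
Adding them yields
\[
M+1-(d-a)\geq4k+4,
\]
so $M\geq4k+6$.
Hence $(u_i)$ is a schedule of depth $k$ if $M\leq4k+5$, which is the bound on $\kappa$.

Conversely, let $(u_i)$ be a schedule of depth $k$ on $\{1,\dots,M\}$, and put $s_i(t)=u_i(t+1)-u_i(t)$.
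For the transfer $(t,t+1,t+2,t+3)$, condition \eqref{sched} reads $s_i(t)\geq s_j(t+2)$.
If $M\geq2k+4$, we get
\[
0=s_{k+1}(1)\geq\dots\geq s_1(2k+1)>s_0(2k+3),
\]
so the schedule is not monotone.
If $M\geq4k+6$, the chain continues with
\[
s_0(2k+3)>s_1(2k+5)\geq\dots\geq s_{k+1}(4k+5)=0,
\]
a contradiction.
\end{proof}

\subsection{The characterization}
We can now state the main result.

\begin{proposition}\label{P3}
Let $Y$ be finite, let $r$ be a reach, and put $k=\kappa(Y)$.
The following are equivalent.
\begin{enumerate}[(i)]
\item Some SWF on $Y^\N$ satisfies AN and $r$-APD.
\item Some Borel SWO on $Y^\N$ satisfies AN and $r$-APD.
\item $\liminf_{n\to\infty}g^k(n)/n<\infty$.
\end{enumerate}
The same holds with $k=\kappa^+(Y)$ if MON is added in (i) and (ii).
\end{proposition}

We begin with the possibility part.
For $k=0$, the function below is a lower limit of averages, as in \citet{petri}.

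\begin{proof}[Proof that (iii) implies (i) and (ii)]
Take a schedule of depth $k$ with $u_i=0$ for $i>k$.
Take $N_1<N_2<\cdots$ such that $g^k(N_l)/N_l$ is bounded.
Put $\tau_N(n)=\min\{i\geq0:n\leq g^i(N)\}$ and
\begin{equation}\label{W}
S_N(x)=\frac1N\sum_{n=1}^\infty u_{\tau_N(n)}(x_n),\qquad W(x)=\liminf_{l\to\infty}S_{N_l}(x).
\end{equation}
The terms with $n>g^k(N)$ vanish.
So the functions $S_{N_l}$ are continuous and uniformly bounded, and $W$ is real-valued and Borel.
Exchanging two coordinates in $[1,N]$ does not change $S_N$, so $W$ satisfies AN.
It satisfies MON if the schedule is monotone.

Let $x\to_\alpha y$ with $\alpha\in\Pi^r$ and $\underline\delta(\dom(\alpha))>0$.
If $m<n\leq g(m)$, then $\tau_N(m)\leq\tau_N(n)\leq\tau_N(m)+1$.
By \eqref{sched}, every pair therefore makes a non-negative contribution to $N(S_N(y)-S_N(x))$.
A pair that meets $[1,N]$ contributes at least $\theta$, where $\theta>0$ is the least left-hand side among the finitely many strict inequalities in \eqref{sched}.
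Thus
\[
S_N(y)-S_N(x)\geq\frac{\theta\,|\dom(\alpha)\cap[1,N]|}{2N},
\]
and $W(y)\geq W(x)+\theta\,\underline\delta(\dom(\alpha))/2>W(x)$.
\end{proof}

The converse must exclude all SWFs, whether or not they have the form \eqref{W}.
We first turn the absence of a schedule into a finite sequence of transfers that returns every agent, except those in a last tier, to its starting level.

\begin{definition}
Let $k\geq1$.
A \emph{$k$-circuit} consists of a finite set $V$ of agents, a tier $\tau(v)\in\{0,\dots,k\}$ for each agent, profiles $z^0,\dots,z^p\in Y^V$ with $p\geq1$, and pairing functions $\beta_1,\dots,\beta_p$ on $V$, such that:
\begin{itemize}
\item[(C1)] $z^{t-1}\to_{\beta_t}z^t$ for $1\leq t\leq p$;
\item[(C2)] for each $t$, the tiers of two agents paired by $\beta_t$ differ by at most one, and $\dom(\beta_t)$ contains an agent of tier $0$;
\item[(C3)] $z^p$ and $z^0$ agree on $V'=\{v\in V:\tau(v)<k\}$.
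\end{itemize}
In a \emph{$k$-circuit with gifts}, (C1) is relaxed to $z^{t-1}\to_{\beta_t}\hat z^t\leq z^t$ for some $\hat z^t\in Y^V$.
A circuit of either kind is \emph{balanced} if each $\dom(\beta_t)$ contains equally many agents of each of the tiers $0,\dots,k-1$.
\end{definition}

We use Motzkin's transposition theorem in the following form \citep[Section 7.8]{schrijver}.
If $A$ and $B$ are integer matrices and no real vector $u$ has all entries of $Au$ positive and $Bu\geq0$, then $\lambda A+\mu B=0$ for some non-negative integer row vectors $\lambda\neq0$ and $\mu$.

\begin{lemma}\label{L1}
If $1\leq k\leq\kappa(Y)$, there is a $k$-circuit.
If $1\leq k\leq\kappa^+(Y)$, there is a $k$-circuit with gifts.
\end{lemma}

\begin{proof}
Set $u_k=0$.
Regard \eqref{sched} for $0\leq i,j\leq k$, with its strictness requirement, as a system in the unknowns $u_i(y)$, where $i<k$ and $y\in Y$.
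In the second case add the inequalities $[u_i(b)-u_i(a)]\geq0$ for $a<b$ and $i<k$.
A solution would give a schedule (respectively, a monotone schedule) of depth $k-1$, so there is none.
By Motzkin's theorem, some finite list of these inequalities, with repetitions allowed and at least one of them strict, has left-hand sides summing to zero identically.

For each bracket $[u_i(y')-u_i(y)]$ in the list, create an agent $v$ with $\tau(v)=i$, $w(v)=y$ and $w'(v)=y'$.
Let $\beta$ pair the two agents of each listed instance of \eqref{sched}.
Passing from $w$ to $w'$ performs a transfer on each pair and raises the unpaired agents, who occur only in the second case.
A strict inequality in the list supplies a paired agent of tier $0$.

Let $V'$ be the set of agents of tier less than $k$, and $Q$ the set of those of tier $k$.
The coefficient of each unknown $u_i(y)$ in the sum is zero.
So on each tier $i<k$, the profiles $w$ and $w'$ take each value equally often.
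Hence $w'=w\circ\sigma$ on $V'$ for some tier-preserving permutation $\sigma$ of $V'$.
Let $p$ be the order of $\sigma$, and put $V=V'\sqcup(Q\times\{1,\dots,p\})$, where the copies of $Q$ have tier $k$.
Define
\[
z^t=w\circ\sigma^t\ \text{ on }V',\qquad
z^t(v,l)=\begin{cases}w'(v)&\text{if }l\leq t,\\ w(v)&\text{if }l>t.\end{cases}
\]
Then (C3) holds.
Let $\pi_t:V'\cup(Q\times\{t\})\to V'\cup Q$ be the tier-preserving bijection that equals $\sigma^{t-1}$ on $V'$ and sends $(v,t)$ to $v$.
On its domain, $z^{t-1}=w\circ\pi_t$ and $z^t=w'\circ\pi_t$.
Elsewhere $z^{t-1}=z^t$.
So $\beta_t=\pi_t^{-1}\beta\pi_t$ satisfies (C2) and the required form of (C1).
\end{proof}

Next we place infinitely many copies of a circuit in time.
Their agents of tier $0$ will have positive lower density, while their agents of tier $k$ will have density zero.

\begin{lemma}\label{L2}
Suppose that there is a $k$-circuit and that $g^k(n)/n\to\infty$.
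Then there are positive integers $m_i\to\infty$ and a continuous map $f\mapsto x[f]$ from $F=\prod_i\{-m_i,\dots,m_i\}$ to $X$ such that, for every SWO satisfying AN and $r$-APD and all $f,f'\in F$:
\begin{enumerate}[(a)]
\item $x[f]\sim x[f']$ if $f'-f$ has finite support and sum zero;
\item $x[f]\prec x[f']$ if $f_i<f'_i$ for all but finitely many $i$.
\end{enumerate}
For a circuit with gifts, the same holds for SWOs that also satisfy MON.
For a balanced circuit, $r$-APD may be replaced by $r$-APD$^\circ$.
\end{lemma}

\begin{proof}
\emph{Step 1: rounding $g$.}
Put $L=|V'|+1$ and fix a bijection $\rho:V'\to\{1,\dots,L-1\}$.
The hypothesis on $g^k$ makes $r$ unbounded.
Choose a multiple $n_0$ of $L$ with $r(n_0)\geq2L$, and let $D=\{n_0,n_0+L,n_0+2L,\dots\}$.
The map
\[
\gamma(n)=n+L\lfloor r(n)/L\rfloor-L
\]
sends $D$ into $D$, is strictly increasing, and satisfies $\gamma(n)>n$ and $g(n)-2L\leq\gamma(n)\leq g(n)-L$.
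By \eqref{shift} and induction, $\gamma^j(n)\geq g^j(n-2Lj)$ for $j\leq k$ and $n\in D$ with $n>2Lk$.
So $\gamma^k(n)/n\to\infty$.
As $r$ is non-decreasing, $\gamma^k(n)-n\leq k\,r(\gamma^{k-1}(n))$, and therefore
\begin{equation}\label{room}
r(\gamma^{k-1}(n))/n\to\infty\qquad(n\in D).
\end{equation}

\emph{Step 2: cores.}
The set $D$ is the disjoint union of the forward $\gamma$-orbits of the points of $D\setminus\gamma(D)$.
Cut each orbit into consecutive runs of $k$ points, and let $n_1<n_2<\cdots$ be the first points of all the runs.
Every point of $D$ below $n_i$ belongs to one of the first $i-1$ runs, so
\begin{equation}\label{dense}
i\leq n_i\leq n_0+kLi.
\end{equation}
The \emph{$i$-th core} is the copy of $V'$ in which agent $v$ occupies the date $\gamma^{\tau(v)}(n_i)+\rho(v)$.
All these dates are distinct, and none is a multiple of $L$.
For $j\leq k-2$ and $t=\gamma^j(n_i)$, tiers $j$ and $j+1$ of the core lie in the window $[t,g(t)]$.
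Tier $k-1$ lies in the window $[q_i,g(q_i)]$, where $q_i=\gamma^{k-1}(n_i)$.

\emph{Step 3: stores.}
Put $R_i=r(q_i)$.
By \eqref{room} and \eqref{dense}, $R_i/i\to\infty$.
Choose a non-decreasing sequence of positive integers $m_i\to\infty$ with $im_i/R_i\to0$.
Choose $i_0$ such that $2|V|im_i\leq\lfloor R_i/(2L)\rfloor$ for $i\geq i_0$.
From now on we use only the cores with $i\geq i_0$, and we index the coordinates of $F$ by these $i$.

For $i=i_0,i_0+1,\dots$ in turn, place $2m_i$ disjoint copies of the whole set $V$ on multiples of $L$ in $[q_i+R_i/2,\,q_i+R_i]$ that have not yet been used.
This is possible because the interval contains at least $\lfloor R_i/(2L)\rfloor$ multiples of $L$, and at most $2|V|im_i$ dates are needed up to and including stage $i$.
We call these copies the \emph{stores} of core $i$, and number them from $1$ to $2m_i$.
They lie in the window $[q_i,g(q_i)]$.

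The dates of all stores together have density zero.
Indeed, if $i$ is the largest index with $R_i\leq2N$, their proportion in $[1,N]$ is at most $2|V|im_i/N\leq4|V|im_i/R_i$.

\emph{Step 4: the streams.}
In $x[f]$, every core carries the restriction of $z^0$.
The first $m_i+f_i$ stores of core $i$ carry $z^p$ and are called \emph{spent}.
Its other stores carry $z^0$ and are called \emph{fresh}.
All remaining dates have utility $\min Y$.
Each coordinate of $x[f]$ depends on at most one $f_i$, so the map is continuous.

\emph{Step 5: proof of (a).}
Only finitely many stores change status between $x[f]$ and $x[f']$, and as many become spent as become fresh.
Exchanging their contents takes finitely many transpositions, so AN applies.

\emph{Step 6: proof of (b).}
Lower $f_i$ to $f'_i$ at the finitely many indices where $f_i>f'_i$.
Restore the total by adding $1$ to $f_i$ at suitably many indices where $f_i<f'_i$.
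By (a), we may thus assume $f\leq f'$, still with strict inequality at all but finitely many indices.

For each $i$ with $f_i<f'_i$, consider the stores of core $i$ that are fresh in $x[f]$ and spent in $x[f']$.
Join the tier-$k$ dates of the first of them to core $i$, which gives a copy of $V$.
Each of the others is a copy of $V$ on its own.
All these copies are disjoint and carry $z^0$ in $x[f]$.
By (C3), they carry $z^p$ in $x[f']$, and the two streams agree outside them.

Let $x^t$ carry $z^t$ on all these copies and agree with $x[f]$ elsewhere.
Let $\alpha_t$ act as $\beta_t$ on each copy.
Then $x^0=x[f]$, $x^p=x[f']$ and $x^{t-1}\to_{\alpha_t}x^t$.
By (C2) and Steps 2 and 3, every pair lies in a window, so $\alpha_t\in\Pi^r$.
For all large $i$, $\dom(\alpha_t)$ contains a date in $(n_i,n_i+L)$.
By \eqref{dense}, $\underline\delta(\dom(\alpha_t))\geq1/(kL)$.
Hence $x^0\prec x^1\prec\dots\prec x^p$.
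For a circuit with gifts, each of these steps follows from $r$-APD and then MON.

Finally, let the circuit be balanced.
For all large $n\in D$, the interval $(n,n+L)$ holds exactly one tier of one core, so it contains a number $e_t>0$ of dates of $\dom(\alpha_t)$ that does not depend on $n$.
The multiples of $L$ in $\dom(\alpha_t)$ belong to stores and have density zero.
So $\delta(\dom(\alpha_t))=e_t/L$, and $r$-APD$^\circ$ suffices.
\end{proof}

The last step uses two established techniques.
The first is the disjoint-interval argument of \citet{BM}.
The second is a topological zero-one argument \citep[Section 8]{kechris}; see \citet{zame} and \citet{DL20} for measure and category arguments on Paretian orders.

\begin{proof}[Proof that each of (i) and (ii) implies (iii)]
Suppose (iii) fails.
Then $k\geq1$ and $g^k(n)/n\to\infty$, so Lemmas \ref{L1} and \ref{L2} apply, with gifts if MON is assumed.
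We show that an SWO with properties (a) and (b) is neither representable nor Borel.

Suppose $W$ represents it.
For $s\in(0,1)$ put $f^s_i=\lfloor sm_i\rfloor$.
Both $f^s$ and $f^s+1$ belong to $F$.
If $s<t$, then $f^s_i+1<f^t_i$ for all large $i$, and (b) gives
\[
W(x[f^s])<W(x[f^s+1])<W(x[f^t]).
\]
This produces uncountably many disjoint non-empty open intervals in $\R$, which is impossible.

Suppose next that the SWO is Borel.
Let $H$ be the group of integer sequences $f$ with $f_i/m_i\to0$, with the metric given by $\|f\|=\sup_i|f_i|/m_i$.
It is isometric to a closed subgroup of the Banach space $c_0$, so it is complete and separable.
Its open unit ball $U$ is contained in $F$, and $f\mapsto x[f]$ is continuous on $U$.
The countable subgroup $E$ of sequences with finite support and sum zero is dense in $H$.
To see this, truncate $f$ and correct the sum by entries $\pm1$ at indices where $m_i$ is large.

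The set $P=\{(f,f')\in U^2:x[f]\prec x[f']\}$ is Borel, so it has the Baire property.
If it is not meagre, it is comeagre in some non-empty open $O\subseteq U^2$.
By (a), it is then comeagre in $(O+e)\cap U^2$ for each $e\in E^2$.
These countably many open sets cover $U^2$, so $P$ is comeagre in $U^2$.
The same is true of its mirror image $\{(f',f):(f,f')\in P\}$, which is disjoint from $P$.
This contradicts the Baire category theorem.

Hence $P$ and its mirror image are meagre.
By completeness of the SWO, $I=\{(f,f')\in U^2:x[f]\sim x[f']\}$ is comeagre in $U^2$.
Choose $h\in H$ with $\|h\|<1/2$ and $h_i=1$ for all large $i$.
Translation by $h$ is a homeomorphism, so there are $f,f'$ of norm less than $1/2$ with $(f,f')\in I$ and $(f,f'+h)\in I$.
Then $x[f']\sim x[f'+h]$, contrary to (b).
\end{proof}

\subsection{Consequences}
For linear reach, an explicit index is available on every finite domain.
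It is a weighted sum of poverty headcounts in which lower poverty lines are followed over longer horizons.

\begin{corollary}\label{C1}
Let $Y=\{y_1<\dots<y_M\}$ and let $r$ be a reach with $r(n)/n$ bounded.
Then
\[
W(x)=-\limsup_{N\to\infty}\frac1N\sum_{t=1}^{M-1}2^{-t}\,
\Big|\big\{n\leq g^{\lfloor M/2\rfloor-\lceil t/2\rceil}(N):x_n\leq y_t\big\}\Big|
\]
is an SWF satisfying AN, MON and $r$-APD.
\end{corollary}

\begin{proof}
Take $k=\lfloor M/2\rfloor-1$ in \eqref{v}.
The increment $v_i(t+1)-v_i(t)$ is $2^{-t-1}$ if $i\leq\lfloor M/2\rfloor-\lceil t/2\rceil$, and is zero otherwise.
So $W$ is the function \eqref{W} for $N_l=l$ and the monotone schedule $u_i(y_t)=2(v_i(t)-v_i(M))$.
\end{proof}

\begin{remark}\label{R2}
Different exponents in (iii) give different conditions.
Fix $k\geq1$ and let $r(n)$ be the smallest factorial that is at least $n/k$.
For $l>k$ we have $r=l!$ on $[l!,k\cdot l!]$, so $g^k(l!)=(k+1)\,l!$.
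On the other hand, if $k(l-1)!<n\leq k\cdot l!$, then $g^k(n)>k\cdot l!$, and so $g^{k+1}(n)>(l+1)!\geq(l+1)n/k$.
Thus (iii) holds for the exponent $k$ and fails for $k+1$.
For this reach, AN and $r$-APD are representable on $\{1,\dots,M\}^\N$ if and only if $M\leq4k+5$.
With MON, the condition is $M\leq2k+3$.
\end{remark}

We now return to the weaker axiom of Remark \ref{R1}.

\begin{corollary}\label{C2}
Proposition \ref{P3} remains true with $r$-APD$^\circ$ in place of $r$-APD in each of the following cases:
\begin{enumerate}[(1)]
\item $r(n)/n$ is bounded or tends to infinity, with or without MON;
\item $Y=\{1,\dots,M\}$ with $M\equiv0$ or $1\pmod4$, $r$ is any reach, and MON is not required.
\end{enumerate}
\end{corollary}

\begin{proof}
By Lemma \ref{L2} and the proof of Proposition \ref{P3}, it suffices to find, when (iii) fails, a balanced $j$-circuit with $g^j(n)/n\to\infty$, allowing gifts if MON is assumed.
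In case (1), failure of (iii) implies $k\geq1$ and $g(n)/n\to\infty$.
Lemma \ref{L1} supplies a $1$-circuit, and every $1$-circuit is balanced.

In case (2), $k\geq1$ and $M\geq4k+4$.
With $u_k=0$ and $s_i(t)=u_i(t+1)-u_i(t)$, consider the sequence
\[
s_k(1),\ s_{k-1}(3),\ \dots,\ s_0(2k+1),\ s_0(2k+3),\ \dots,\ s_{k-1}(4k+1),\ s_k(4k+3).
\]
Each term minus the next is a left-hand side of \eqref{sched}, and the middle difference belongs to a strict inequality.
The differences sum to zero identically, so they can serve as the list in the proof of Lemma \ref{L1}.
Every tier below $k$ then has four agents, all paired in every round, and the circuit is balanced.
\end{proof}

This also settles unrestricted APD with anonymity on finite domains.
Let $\Gamma(Y)$ be the directed graph on $Y$ with the arcs $a\to b$ and $d\to c$ for each $(a,b,c,d)\in T$.

\begin{corollary}\label{C3}
For finite $Y$, some SWF satisfies AN and APD if and only if $\Gamma(Y)$ has no directed cycle.
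For $Y=\{1,\dots,M\}$ this means $M\leq5$.
\end{corollary}

\begin{proof}
By \eqref{sched}, a schedule of depth $0$ amounts to a function $u_0$ that increases strictly along every arc.
So $\Gamma(Y)$ is acyclic if and only if $\kappa(Y)=0$.
In that case, $\liminf_N N^{-1}\sum_{n\leq N}u_0(x_n)$ satisfies AN and APD, since each party to a transfer gains at least a fixed positive amount of $u_0$.
If $\kappa(Y)\geq1$, apply Corollary \ref{C2} with $r(n)=n^2$, noting that APD implies $r$-APD$^\circ$.
The last statement follows from Proposition \ref{P2}.
\end{proof}

The index in Corollary \ref{C1} depends on the reach.
Our final result shows when this is unavoidable for linear reach and equally spaced levels.
The threshold is the one found by \citet[Theorem 3]{DLb} for unrestricted infinite transfers.
The use of an equidistributed sequence follows \citet{petri}.

\begin{proposition}\label{P4}
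Let $Y=\{1,\dots,M\}$.
A single SWF can satisfy AN and $r$-APD for all the reaches $r(n)=\lambda n$, $\lambda\in\N$, if and only if $M\leq7$.
\end{proposition}

\begin{proof}
Let $M\leq7$, and let $u$ take the values $0,1,2,2,2,1,0$ on $1,\dots,7$.
Every transfer has $b\leq5$ and $c\geq3$, so neither party loses in terms of $u$.
It also has $a\leq2$ or $d\geq6$, so one party gains at least $1$.
For reach $\lambda n$, every pair that meets $[1,N/(1+\lambda)]$ lies in $[1,N]$.
The generations that gain thus have positive lower density whenever $\dom(\alpha)$ does.
Hence $\liminf_N N^{-1}\sum_{n\leq N}u(x_n)$ is as required.

Let $M\geq8$, and suppose $W$ satisfies all these axioms.
For $s\in(0,1)$, let $A_s$ be the set of $n$ such that the fractional part of $n\sqrt2$ is less than $s$.
By equidistribution, $\delta(A_t\setminus A_s)=t-s$ for $s<t$.
Divide $\N$ into consecutive blocks of four dates.
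On block $n$, let $x^s$ be $(2,3,6,7)$ if $n\in A_s$, and $(1,3,6,8)$ otherwise.
Let $y^s$ result from replacing the middle entries $(3,6)$ by $(4,5)$ in every block.
Then $W(x^s)<W(y^s)$.

For $s<t$, enumerate $A_t\setminus A_s$ as $j_1<j_2<\cdots$.
We have $n\leq j_n\leq Cn$ for some constant $C$.
Starting from $y^s$, apply the transfer $(1,2,3,4)$ to the first date of block $j_n$ and the second date of block $n$.
Apply $(5,6,7,8)$ to the third date of block $n$ and the fourth date of block $j_n$.
Doing so for all $n$ gives $x^t$, by a pairing of linear reach and positive density.
Hence $W(y^s)<W(x^t)$.
The non-empty intervals $(W(x^s),W(y^s))$, $s\in(0,1)$, are therefore disjoint, a contradiction.
\end{proof}

\section{Conclusions}\label{s5}
On a finite domain that admits a transfer, the extended Gini index respects the asymptotic Pigou-Dalton principle precisely for sublinear reach.
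The index of Corollary \ref{C1} accommodates any given linear reach and is also monotone.
For an arbitrary non-decreasing reach, the existence of an anonymous SWF satisfying $r$-APD is decided by one iterate of $n\mapsto n+r(n)$, and every four additional equally spaced levels add one iteration.
Either an explicit formula exists or there is no Borel order at all.

We have not treated infinite domains.
Nor have we determined the exact condition for the weaker axiom $r$-APD$^\circ$ outside the cases of Corollary \ref{C2}; there we know that condition (iii) is sufficient, but not whether it is necessary.

\begin{thebibliography}{99}\small
\bibitem[Basu and Mitra(2003)]{BM} K. Basu and T. Mitra. Aggregating infinite utility streams with intergenerational equity: the impossibility of being Paretian. \emph{Econometrica}, 71:1557--1563, 2003.
\bibitem[Dalton(1920)]{dalton} H. Dalton. The measurement of the inequality of incomes. \emph{Economic Journal}, 30:348--361, 1920.
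\bibitem[Diamond(1965)]{diamond} P. A. Diamond. The evaluation of infinite utility streams. \emph{Econometrica}, 33:170--177, 1965.
\bibitem[Dubey and Laguzzi(2020)]{DL20} R. S. Dubey and G. Laguzzi. Paretian social welfare relations and Baire property. arXiv:2004.12505, 2020.
\bibitem[Dubey and Laguzzi(2021a)]{DLa} R. S. Dubey and G. Laguzzi. Extended Gini index. \emph{Economics Bulletin}, 41(2):654--661, 2021. arXiv:2012.04141.
\bibitem[Dubey and Laguzzi(2021b)]{DLb} R. S. Dubey and G. Laguzzi. Equitable preference relations on infinite utility streams. \emph{Journal of Mathematical Economics}, 97:102542, 2021. arXiv:2012.06481.
\bibitem[Dubey and Laguzzi(2026)]{DL26} R. S. Dubey and G. Laguzzi. On the construction and representation of social welfare orders satisfying consequentialist equity axioms. arXiv:2606.23428, 2026.
\bibitem[Dubey et~al.(2021)]{DLR} R. S. Dubey, G. Laguzzi and F. Ruscitti. On social welfare orders satisfying anonymity and asymptotic density-one Pareto. \emph{Mathematical Social Sciences}, 111:26--33, 2021.
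\bibitem[Kechris(1995)]{kechris} A. S. Kechris. \emph{Classical Descriptive Set Theory}. Springer, 1995.
\bibitem[Petri(2019)]{petri} H. Petri. Asymptotic properties of welfare relations. \emph{Economic Theory}, 67:853--874, 2019.
\bibitem[Pigou(1912)]{pigou} A. C. Pigou. \emph{Wealth and Welfare}. Macmillan, 1912.
\bibitem[Schrijver(1986)]{schrijver} A. Schrijver. \emph{Theory of Linear and Integer Programming}. Wiley, 1986.
\bibitem[Zame(2007)]{zame} W. R. Zame. Can intergenerational equity be operationalized? \emph{Theoretical Economics}, 2:187--202, 2007.
\end{thebibliography}

\end{document}
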